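# Polylogarithmic Private Information Retrieval from Any Fixed Number of Entangled Servers When All But One Collude

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum private information retrieval (QPIR), a user obtains one of $f$ classical files from $n$ non-communicating, entangled servers without disclosing which one. In the symmetric version (QSPIR), the user also learns nothing about the other files. For even $n$, Song and Hayashi attained the QSPIR capacity $2/n$ against $n-1$ colluding servers, using $nf$ bits of queries.

We show that, for every fixed $n$, the total communication can be polylogarithmic in $f$. Each server receives $\lceil\log f\rceil$ bits and returns $(\lceil\log f\rceil+1)^{n-1}$ bits per bit of the file. The protocol has one round, classical messages, no error and perfect secrecy. It consumes $O_n(f\log f)$ file-independent GHZ states per bit of the file. If the shared state is correctly prepared, a variant detects arbitrary cheating by $n-1$ servers with high probability.

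We also prove two converse bounds for error-free protocols with perfect secrecy. Our upload cost is optimal for its rate up to $O_n(\log\log f)$ bits, and rate exactly $2/n$ requires an upload of $n(f-1)$ bits.

## I. Introduction

Private information retrieval (PIR) lets a user read a file from replicated servers while hiding its index [2]. Its efficiency is measured in two ways. The capacity [3] counts the download for very long files. The communication complexity counts both directions as the number $f$ of files grows.

Song and Hayashi showed that entanglement among the servers increases the capacity [1], [4], [5]. The paper [1] treats the strongest form of collusion, in which all but one of the $n$ servers pool their queries, and proves that the symmetric capacity is $2/n$ for even $n$. However, its protocol sends $f$ bits to every server. For short files, this costs as much as downloading the database.

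Classical protocols improve on this only partly. For $n\ge3$ and $n-1$ colluding servers, polynomial interpolation gives communication $O_n(\sqrt f)$ [6], [7]. Without collusion, matching vectors give $f^{o(1)}$ [8], [9]. Ball, Podolskii and Prior [10] recently obtained $2^{O((\log\log f)^2)}$ with two servers. Nesting their protocol, so that the second answer is itself retrieved privately from the remaining servers, tolerates $n-1$ colluders at a larger quasi-polylogarithmic cost. To our knowledge, no classical one-round protocol with a fixed number of servers and polylogarithmic communication is known, even without collusion. The two-server case is posed as open in [10].

**Table I. Costs of retrieving an $\ell$-bit file, with $m=\lceil\log f\rceil$**

| Protocol | Colluding servers | Upload | Download |
|---|---|---|---|
| Classical [6], [7], $n\ge3$, $\ell=1$ | $n-1$ | $O_n(\sqrt f)$ | $O_n(\sqrt f)$ |
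| Classical [10], $n=2$, $\ell=1$ | $1$ | $m^{O(\log m)}$ | $m^{O(\log m)}$ |
| Entangled [1], even $n$ and $\ell$ | $n-1$ | $nf$ | $n\ell/2$ qubits |
| Entangled, this paper | $n-1$ | $nm$ | $n\ell(m+1)^{n-1}$ bits |

In this paper, we obtain polylogarithmic communication in the model of [1] for every fixed $n$. The user splits the index $K\in\mathbb F_2^m$ into additive shares $Q_1,\dots,Q_n$. For one-bit files, Fourier inversion gives integers $\theta_\xi$, known to all servers, such that

$$2^mW_K=\sum_{\xi\in\mathbb F_2^m}\theta_\xi\prod_{t=1}^n(-1)^{\xi\cdot Q_t}.\tag{1}$$

Each term involves only one bit of each query. The servers turn every term into a relative phase between the two branches of a GHZ state. In doing so, each server produces one correction per term, which is a Boolean function of the other $n-1$ bits. The phases add modulo $2^{m+2}$, but the corrections add modulo $2$. Hence the $2^m$ corrections of a server collapse into one polynomial of degree at most $n-1$ in the other queries, and the server sends only this polynomial.

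The protocol has three further properties. First, the user is classical, and user secrecy holds whatever state the servers share. Second, server secrecy holds even if the user chooses the queries dishonestly. Third, given the correct state, cheating servers can only add an error that is affine in the honest server's query, and such errors can be detected.

The rate of the protocol is below the capacity. We prove that some loss is unavoidable: at rate exactly $2/n$, with no error and perfect secrecy, the upload of [1] can be reduced by only one bit per server.

Polylogarithmic QPIR is known with one server that follows the protocol, using many rounds of quantum communication [11]. That guarantee cannot extend to a server that may purify its actions [12]. Our construction borrows several ideas:

- Reading a relative phase between two branches comes from [13], and products of commuting local observables come from [14].
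- Mixing two moduli is central to [8] and [9], and [10] also reduces the degree of a Fourier expansion with masks.
- Our masking of a product resembles Beaver's multiplication [15].
- Our tags follow algebraic manipulation detection [16], and the security goals for cheating servers follow [17].
- Our converse bounds are quantum counterparts of arguments in [18]–[20].

Section II gives the model and the theorems. Section III prepares the algebraic tool, and Section IV constructs the protocol. Section V treats cheating servers, and Section VI proves the converse bounds.

*Terms and Notations.* Logarithms have base $2$, and all Hilbert spaces are finite-dimensional. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ is an indicator. For a tuple $q$, $q_S$ is its restriction to $S$, and $q_{-t}$ omits the entry $t$. The Hamming weight of $b$ is $|b|$. A function of several vectors in $\mathbb F_2^m$ is *multi-affine* if it is affine in each vector separately. The $\mathbb F_2$-valued multi-affine functions of $j$ vectors form a space of dimension $(m+1)^j$.

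## II. Problem Statement and Main Results

### A. Description of QPIR Protocol

We use the one-round model of [1]. Each of $n\ge2$ servers $\mathtt{serv}_1,\dots,\mathtt{serv}_n$ stores the same $f\ge2$ files $W=(W_k)_k$, each of $\ell$ bits. The servers share a state $\rho_{\rm prev}$ that does not depend on the files or the index.

To retrieve $W_K$, the user draws classical queries $Q=(Q_1,\dots,Q_n)$ from $\mathcal Q_1\times\dots\times\mathcal Q_n$. The server $\mathtt{serv}_t$ applies to its part of $\rho_{\rm prev}$ a channel determined by $(Q_t,W)$ and returns the output system $\mathcal A_t$. We denote the joint output state by $\rho^{W,Q}$. The user measures it with a POVM determined by $(K,Q)$.

The upload cost is $\sum_t\log|\mathcal Q_t|$ and the download cost is $\sum_t\log\dim\mathcal A_t$. The rate $R$ is $\ell$ divided by the download cost. A classical answer bit counts as one qubit.

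### B. Security Conditions

Call $(k,q)$ *possible* if $\Pr[Q=q\mid K=k]>0$. We consider three conditions.

1. *No error.* For all files $w$ and all possible $(k,q)$, the output is $w_k$.
2. *User secrecy.* For every $t$, the distribution of $Q_{-t}$ does not depend on $K$.
3. *Server secrecy.* For every possible $(k,q)$, the state $\rho^{w,q}$ depends on $w$ only through $w_k$.

A protocol satisfying 1 and 2 is an *$(n-1)$-private QPIR protocol*. If it also satisfies 3, it is an *$(n-1)$-private QSPIR protocol*. Condition 3 protects the other files jointly, as in [5], whereas [1] measures the leakage file by file.

### C. Main Results

**Theorem II.1.** *Let $n\ge2$, $f\ge2$, $\ell\ge1$ and $m=\lceil\log f\rceil$. There is an $(n-1)$-private QSPIR protocol in which each server receives $m$ bits and returns $\ell(m+1)^{n-1}$ classical bits. For every tuple of queries, the distribution of the answers depends on at most one file. The state $\rho_{\rm prev}$ is obtained by local operations from $O_n(\ell f\log f)$ qubit GHZ states, each shared by a subset of the servers.*

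The second theorem concerns *cheating coalitions*. The shared state is prepared correctly, and one server, unknown to the user, follows the protocol. The other $n-1$ servers pool their queries and quantum systems and answer arbitrarily. The user may reject.

**Theorem II.2.** *Let $r\ge\lceil\log f\rceil$ be an integer and $\delta=(\ell+1)2^{1-r}$. There is an $(n-1)$-private QSPIR protocol in which each server receives $5r$ bits and returns $\ell(r+1)(5r+1)^{n-1}$ classical bits, and which satisfies the following for every cheating coalition.*

*(a) The user accepts a wrong file with probability at most $\delta$.*

*(b) For any two indices, the coalition's final states are within trace distance $\delta$, even if it is told whether the user accepted.*

**Theorem II.3 (Converse).**

*(a) Every $(n-1)$-private QPIR protocol of rate $R$ has $|\mathcal Q_t|\ge Rf$ for all $t$.*

*(b) Every $(n-1)$-private QSPIR protocol of rate exactly $2/n$ has $|\mathcal Q_t|\ge2^{f-1}$ for all $t$.*

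By (a), the upload cost in Theorem II.1 is optimal for its rate up to $O_n(\log\log f)$ bits. Part (b) is tight for even $n$.

**Corollary II.1.** *For even $n$, the minimum upload cost of an $(n-1)$-private QSPIR protocol of rate $2/n$ is $n(f-1)$ bits.*

## III. Preliminaries for Protocol Construction

In this section, $\mathtt{serv}_t$ holds a single bit $b_t$, and $b=(b_1,\dots,b_n)$. Our aim is to produce a relative phase proportional to $(-1)^{|b|}$.

### A. Register Systems

A *register system* consists of three things:

- a finite set $V$ of variables with a distinguished element $s$;
- a nonempty set $S(v)\subseteq[n]$ of *holders* for each $v\in V$;
- an integer matrix $T_b$ on $\mathbb Z^V$ for each $b\in\{0,1\}^n$.

We require the following for all $x\in\mathbb Z^V$.

- **(R0)** $S(s)=[n]$ and $(T_bx)_s=-x_s$.
- **(R1)** $(T_bx)_v$ depends only on the $x_u$ with $S(u)\supseteq S(v)$.
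- **(R2)** $T_b^2=I$.
- **(R3)** $(T_bT_{b'}x)_v=(T_{b'}T_bx)_v$ whenever $b_t=b'_t$ for some $t\in S(v)$.

The smallest register system has $V=\{s\}$.

A set $X\subseteq V$ is *closed* if $(T_bx)_X$ depends only on $x_X$ for all $b$. By (R1), the set $V_t=\{v:t\in S(v)\}$ is closed, so $T_b$ induces a matrix $T_b^{(t)}$ on $\mathbb Z^{V_t}$. By (R2) and (R3), the matrices $T^{(t)}_b$ with a common value of $b_t$ are commuting involutions.

A family $(\lambda_b)_b$ of integer linear forms on $\mathbb Z^V$ is *distributable* if there are integer linear forms $\varphi_{t,0},\varphi_{t,1}$ in the variables $V_t$ such that, for every $b$,

$$\iota_b:=\sum_{t=1}^n\varphi_{t,b_t}-\lambda_b\quad\text{satisfies}\quad\iota_b\circ T_b=\iota_b.\tag{2}$$

Integer combinations of distributable families are distributable.

An *extension* of a register system adds variables while keeping the old ones closed, with their old holders and old action. A distributable family remains distributable in every extension.

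### B. Example with Two Servers

Take two variables $(s,y)$ held by both servers, and set

$$T_{11}(s,y)=(-s,\,y-2s),\qquad T_{00}(s,y)=(-s,\,y),\qquad T_{01}=T_{10}=-I.$$

Only $T_{00}$ and $T_{11}$ fail to commute, and (R3) allows this. Put

$$\varphi_{1,\beta}=(1-2\beta)s+(4\beta-2)y,\qquad\varphi_{2,\beta}=-2\beta s+(4\beta-2)y.$$

For $\lambda_b=(-1)^{|b|}s$ we get $\iota_{00}=-4y$, $\iota_{11}=4(y-s)$ and $\iota_{01}=\iota_{10}=0$. Each $\iota_b$ is invariant under $T_b$, so this family is distributable.

### C. Removing One Server at a Time

The next lemma is the core of the construction. Define $N_1=0$ and $N_j=1+2jN_{j-1}$. Induction gives $N_j\le2^jj!-1$.

**Lemma III.1.** *In a register system, let $X$ be closed, and let $\emptyset\ne S\subseteq[n]$ satisfy $S\subseteq S(v)$ for all $v\in X$. Let $\lambda$ be an integer linear form in the variables $X$, and let $c\in\{0,1\}^S$. Then $(\mathbf 1[b_S=c]\,\lambda)_b$ is distributable in an extension with at most $N_{|S|}|X|$ new variables.*

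*Proof.* We use induction on $|S|$. If $S=\{t\}$, take $\varphi_{t,c_t}=\lambda$ and set all other forms to zero.

Let $|S|\ge2$. Write $x$ for the vector of variables in $X$, write $R_b$ for the matrix that $T_b$ induces on it, and let $\bar c$ be the bitwise complement of $c$. Add a vector $y$ of $|X|$ new variables with holder set $S$. Define

$$A(R)=\begin{pmatrix}R&0\\R-I&I\end{pmatrix},\qquad B(R)=\begin{pmatrix}R&0\\0&I\end{pmatrix},\qquad C(R)=\begin{pmatrix}R&0\\0&R\end{pmatrix}.$$

Let $T_b$ act on $(x,y)$ by $A(R_b)$ if $b_S=c$, by $B(R_b)$ if $b_S=\bar c$, and by $C(R_b)$ otherwise.

We first check that this is a register system. Condition (R1) holds because every variable in $X$ is held by all of $S$. Each of the maps $A,B,C$ preserves products and the identity, which gives (R2).

For (R3), suppose that $b$ and $b'$ agree at some $t\in S$. Then $R_b$ and $R_{b'}$ commute, by (R3) for $X$. Moreover $\{b_S,b'_S\}\ne\{c,\bar c\}$, so the types $A$ and $B$ do not occur together. Two matrices of the same type commute because that type preserves products. A matrix $C(R_b)$ commutes with $A(R_{b'})$ and $B(R_{b'})$ because $R_b$ commutes with all their blocks. This proves (R3).

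Next, put $u_t=\mathbf 1[b_t=c_t]$ for $t\in S$. With all products restricted to $S$, we have the telescoping identity

$$\prod_tu_t-\prod_t(u_t-1)=\sum_{t\in S}\ \prod_{j<t}(u_j-1)\prod_{j>t}u_j.$$

Since $\lambda(x)=\lambda(x-y)+\lambda(y)$, it follows that

$$\mathbf 1[b_S=c]\,\lambda(x)=\mathbf 1[b_S=c]\,\lambda(x-y)+(-1)^{|S|}\mathbf 1[b_S=\bar c]\,\lambda(y)+\sum_{t\in S}\Big(\prod_{j<t}(u_j-1)\prod_{j>t}u_j\Big)\lambda(y).\tag{3}$$

The matrix $A(R)$ preserves $x-y$, and $B(R)$ preserves $y$. Hence the first two terms on the right of (3) are $T_b$-invariant for every $b$. They are therefore distributable, with all $\varphi_{t,\beta}=0$.

The summand with index $t$ equals $\pm\mathbf 1[b_{S\setminus\{t\}}=c^{(t)}]\,\lambda(y)$ for a fixed sign and a fixed pattern $c^{(t)}$. The variables $(x,y)$ form a closed set of size $2|X|$, held by all of $S\setminus\{t\}$. Applying the induction hypothesis to each $t$ in turn makes every summand distributable. The number of new variables is at most $|X|+2|X||S|N_{|S|-1}=N_{|S|}|X|$. ∎

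**Proposition III.1.** *There is a register system with at most $4^nn!$ variables in which $((-1)^{|b|}x_s)_b$ is distributable.*

*Proof.* Start from $V=\{s\}$. For each $c\in\{0,1\}^n$, apply Lemma III.1 with $X=\{s\}$, $S=[n]$ and $\lambda=(-1)^{|c|}x_s$. Then add the $2^n$ families. The number of variables is at most $1+2^nN_n\le4^nn!$. ∎

### D. Quantum Realization

Fix the system and the forms $\varphi_{t,\beta}$ of Proposition III.1. Let $M\ge3$ and $\omega=e^{2\pi i/M}$, and reduce all matrices and forms modulo $M$.

The server $\mathtt{serv}_t$ holds a space with orthonormal basis indexed by $\mathbb Z_M^{V_t}$. For $x\in\mathbb Z_M^V$, let $|x\rangle\!\rangle=\bigotimes_t|x_{V_t}\rangle$, so that every holder of a variable has a copy of its value. For $\sigma=\pm1$, define

$$|\Gamma_\sigma\rangle=M^{-(|V|-1)/2}\sum_{x:\,x_s=\sigma}|x\rangle\!\rangle.$$

In this state, the holders of each $v\ne s$ share a GHZ state of local dimension $M$.

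On the space of $\mathtt{serv}_t$, define

$$\mathsf Z_{t,\beta}|z\rangle=\omega^{\varphi_{t,\beta}(z)}|z\rangle,\qquad\mathsf T^{(t)}_b|z\rangle=|T^{(t)}_bz\rangle.$$

The operators $\mathsf T_b^{(t)}$ are Hermitian unitaries, and those with the same $b_t$ commute. Thus $\mathtt{serv}_t$ can measure all $2^{n-1}$ of them that are consistent with its own bit.

**Lemma III.2.** *For $\theta\in\mathbb Z$, let $|\Gamma^{b,\theta}_\sigma\rangle=\big(\bigotimes_t\mathsf Z_{t,b_t}^\theta\big)|\Gamma_\sigma\rangle$. Then*

$$\Big(\bigotimes_t\mathsf T_b^{(t)}\Big)|\Gamma^{b,\theta}_\sigma\rangle=\omega^{2\sigma\theta(-1)^{|b|}}\,|\Gamma^{b,\theta}_{-\sigma}\rangle.\tag{4}$$

*Proof.* Up to normalization, the amplitude of $|x\rangle\!\rangle$ is $\omega^{\theta\Phi(x)}$, where $\Phi(x)=(-1)^{|b|}x_s+\iota_b(x)$ by (2). The operator on the left sends $|x\rangle\!\rangle$ to $|T_bx\rangle\!\rangle$, and $T_b$ maps $\{x:x_s=\sigma\}$ bijectively onto $\{x:x_s=-\sigma\}$. Since $\iota_b$ is invariant, $\Phi(x)=\Phi(T_bx)+2\sigma(-1)^{|b|}$ whenever $x_s=\sigma$. This gives (4). ∎

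## IV. Symmetric QPIR Protocol with Polylogarithmic Communication

We now prove Theorem II.1. It suffices to treat $\ell=1$. For longer files, the servers repeat the procedure for each bit, with the same queries and a fresh shared state. We index the files by $\mathbb F_2^m$, padding with zero files, and take $M=2^{m+2}$.

### A. Construction of Protocol

**1) Preparation.** The servers hold one block of the registers of Section III-D for each $\xi\in\mathbb F_2^m$, in the state

$$|\Psi\rangle=\frac1{\sqrt2}\Big(\bigotimes_\xi|\Gamma_{+1}\rangle+\bigotimes_\xi|\Gamma_{-1}\rangle\Big).$$

They also share multi-affine functions $G_1,\dots,G_n$ of $(z_1,\dots,z_n)\in(\mathbb F_2^m)^n$, uniformly random subject to $\sum_tG_t=0$.

**2) Upload Step.** The user draws $Q_1,\dots,Q_n\in\mathbb F_2^m$ uniformly subject to $\sum_tQ_t=K$, and sends $Q_t$ to $\mathtt{serv}_t$.

**3) Download Step.** Regarding the files as the integers $0$ and $1$, each server computes

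$$\theta_\xi=\sum_{k\in\mathbb F_2^m}W_k(-1)^{\xi\cdot k}.$$

Then $\mathtt{serv}_t$ does the following.

a) On each block $\xi$, it applies $\mathsf Z_{t,\xi\cdot Q_t}^{\theta_\xi}$.

b) On each block $\xi$, it measures all $\mathsf T_b^{(t)}$ with $b_t=\xi\cdot Q_t$. It records the outcomes as $(-1)^{r_{t,\xi}(b_{-t})}$, which defines a function $r_{t,\xi}:\mathbb F_2^{n-1}\to\mathbb F_2$.

c) It computes over $\mathbb F_2$

$$P_t(z_{-t})=\sum_\xi r_{t,\xi}\big((\xi\cdot z_j)_{j\ne t}\big),\qquad H_t=P_t+G_t|_{z_t=Q_t},$$

and sends the coefficients of $H_t$.

Every function on $\mathbb F_2^{n-1}$ is a polynomial of degree at most one in each variable. Therefore $P_t$ and $H_t$ are multi-affine, and $H_t$ has $(m+1)^{n-1}$ coefficients.

**4) Retrieval Step.** The user outputs $\sum_tH_t(Q_{-t})\in\mathbb F_2$.

### B. Analysis of Protocol

**1) Correctness.** Fix any queries $q$. Let $k=\sum_tq_t$ and $b(\xi)=(\xi\cdot q_1,\dots,\xi\cdot q_n)$. After step a), the state is

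$$\frac{|\Psi_{+1}\rangle+|\Psi_{-1}\rangle}{\sqrt2},\qquad|\Psi_\sigma\rangle=\bigotimes_\xi|\Gamma_\sigma^{b(\xi),\theta_\xi}\rangle.$$

Let $\mathsf O=\bigotimes_\xi\bigotimes_t\mathsf T^{(t)}_{b(\xi)}$. Since $(-1)^{|b(\xi)|}=(-1)^{\xi\cdot k}$, Lemma III.2 and Fourier inversion (1) give

$$\mathsf O|\Psi_\sigma\rangle=\omega^{2\sigma\sum_\xi\theta_\xi(-1)^{\xi\cdot k}}|\Psi_{-\sigma}\rangle=\omega^{\sigma2^{m+1}W_k}|\Psi_{-\sigma}\rangle=(-1)^{W_k}|\Psi_{-\sigma}\rangle.$$

The state is therefore an eigenvector of $\mathsf O$ with eigenvalue $(-1)^{W_k}$. Every tensor factor of $\mathsf O$ is among the commuting observables measured in step b). Hence, with probability one,

$$\sum_tP_t(q_{-t})=\sum_t\sum_\xi r_{t,\xi}\big(b(\xi)_{-t}\big)=W_k.\tag{5}$$

The masks contribute $\sum_tG_t(q)=0$, so the output is $W_k$.

**2) Secrecy.** Any $n-1$ queries are independent and uniform, whatever $K$ is. This proves user secrecy.

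For server secrecy, fix any $q$. Let $\mathcal Z_q$ be the space of tuples $(Z_t)_t$ in which $Z_t$ is multi-affine in $z_{-t}$ and $\sum_tZ_t(q_{-t})=0$. The linear map $(G_t)_t\mapsto(G_t|_{z_t=q_t})_t$ sends the space of masks into $\mathcal Z_q$. We claim that it is onto.

Given $(Z_t)_t\in\mathcal Z_q$, put $Z(z)=\sum_tZ_t(z_{-t})$ and

$$D_t(z)=Z(q_1,\dots,q_{t-1},z_t,\dots,z_n)-Z(q_1,\dots,q_t,z_{t+1},\dots,z_n).$$

Each $D_t$ is multi-affine and vanishes when $z_t=q_t$. Moreover $\sum_tD_t=Z-Z(q)=Z$. The functions $G_t=Z_t-D_t$ therefore sum to zero and restrict to $Z_t$, which proves the claim.

The added masks are thus uniform on $\mathcal Z_q$ and independent of $(P_t)_t$. By (5), the answers are uniform over all multi-affine tuples with $\sum_tH_t(q_{-t})=W_k$. Their distribution depends on no other file.

**3) Costs and Rate.** The upload cost is $nm$ and the download cost is $n\ell(m+1)^{n-1}$. The rate is $1/\big(n(m+1)^{n-1}\big)$.

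For each bit of the file, all the $s$-registers come from one qubit GHZ state by local isometries. Every other variable needs $m+2$ qubit GHZ states, so these variables use at most $2^m(m+2)4^nn!$ in total. The masks need $(n-1)(m+1)^n$ shared random bits, which can be obtained by measuring GHZ states. The total is $O_n(f\log f)$ per bit, and Theorem II.1 follows. ∎

## V. Security Against Cheating Servers

### A. Every Attack Is an Affine Error

Consider the protocol of Section IV for $\ell$-bit files, and let $\mathtt{serv}_h$ be the honest server. An answer of the wrong length is read as zero.

**Lemma V.1.** *Fix the files, the queries $q_{-h}$, and an operation by which the coalition produces its answers and a residual system $\mathcal R$. There is a random affine map $E:\mathbb F_2^m\to\mathbb F_2^\ell$, whose joint state with $\mathcal R$ does not depend on $q_h$, with the following property. For every $q_h$, the user's output and $\mathcal R$ have the same joint state as $W_{q_1+\dots+q_n}+E(q_h)$ and $\mathcal R$.*

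*Proof.* The coalition's contribution $\sum_{t\ne h}H_t(q_{-t})$ to the output is always an affine function of $q_h$. Call this function $L$ when the coalition is honest and $\tilde L$ under the attack. Put $g(z)=W_{z+\sum_{t\ne h}q_t}$.

Let $\{\mathsf Y^z_y\}_y$ be the POVM on the initial system of $\mathtt{serv}_h$ that describes its contribution $y=H_h(q_{-h})$ on query $z$. Let $\rho_L$ be the unnormalized state of this system in the event that an honest coalition produces $L$. Let $\Pi_L$ be the projection onto the support of $\rho_L$.

The honest protocol has no error for any $z$, so

$$\mathsf Y_y^z\,\Pi_L=\mathbf 1[y=g(z)+L(z)]\,\Pi_L.\tag{6}$$

If $L\ne L'$, choose $z$ with $L(z)\ne L'(z)$. By (6), the ranges of $\Pi_L$ and $\Pi_{L'}$ lie in different eigenspaces of the Hermitian operator $\mathsf Y^z_{g(z)+L(z)}$. The projections are therefore mutually orthogonal, and their sum is the support projection of the reduced state $\sum_L\rho_L$. Consequently,

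$$(\mathsf Y^z_y\otimes I)\rho_{\rm prev}=\sum_{L:\ g(z)+L(z)=y}(\Pi_L\otimes I)\rho_{\rm prev}.$$

We may thus replace $\mathtt{serv}_h$ by a device that measures $\{\Pi_L\}$ and contributes $g(z)+L(z)$. This does not change the joint state of its contribution and the coalition's systems. Neither this measurement nor the attack depends on $z$, so $E=L+\tilde L$ has the required properties. ∎

### B. Proof of Theorem II.2

**1) Protocol.** Index the files by the field $\mathbb F=\mathbb F_{2^r}$, padding with zero files. Form a virtual database indexed by $z=(a,u,v,u',v')\in\mathbb F^5\cong\mathbb F_2^{5r}$. Its entry at $z$ consists of the pairs

$$\big(W^{(p)}_{a+uv},\ W^{(p)}_{a+uv}\,u'v'\big)\in\mathbb F_2\times\mathbb F,\qquad p=1,\dots,\ell,$$

where $W^{(p)}$ denotes the $p$-th bit of a file.

The user draws $u,v,u',v'$ uniformly, sets $a=K+uv$, and retrieves this entry by the protocol of Section IV. On obtaining pairs $(y_p,\tau_p)$, the user accepts $(y_p)_p$ if $\tau_p=y_pu'v'$ for every $p$.

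The entry is a function of $z$ and one original file. The costs and Conditions 1–3 therefore follow from Theorem II.1. The protocol uses $O_n(\ell r^22^{5r})$ GHZ states.

**2) Analysis.** The coalition's queries are independent of $z$. By Lemma V.1, we may condition on them and on $E$. The residual state then does not depend on $z$, and the error is a fixed $\mathbb F_2$-affine function of $z$, which we again call $E$.

For $\lambda\ne0$ and any $\alpha,\beta\in\mathbb F$, averaging first over $u$ gives

$$\big|\mathbb E_{u,v}(-1)^{\operatorname{tr}(\lambda uv+\alpha u+\beta v)}\big|=2^{-r}.\tag{7}$$

Expanding an indicator in characters, we obtain for every affine $A:\mathbb F^2\to\mathbb F$

$$\Pr[u'v'=A(u',v')]\le2^{-r}\big(1+(2^r-1)2^{-r}\big)\le2^{1-r}.$$

If the user accepts a wrong $p$-th bit, the error in $\tau_p$ equals $u'v'$. Conditioning on $(a,u,v)$ and summing over $p$ shows that a wrong file is accepted with probability at most $\ell2^{1-r}$. This proves (a).

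For (b), note that the user accepts exactly when $E(z)=0$ or a wrong file is accepted. The probability that $E(z)=0$ is an average of expectations of the form

$$\pm\,\mathbb E(-1)^{\operatorname{tr}(\lambda(K+uv)+\alpha u+\beta v+\alpha'u'+\beta'v')}.$$

Such an expectation does not depend on $K$ if $\lambda=0$. Otherwise it has modulus at most $2^{-r}$, by (7). The acceptance probabilities for two indices therefore differ by at most $2^{1-r}+\ell2^{1-r}=\delta$. Averaging over $E$ and the coalition's queries proves (b). ∎

## VI. Converse

Both bounds use the following consequence of user secrecy.

**(P)** If $q_{-t}$ occurs with positive probability, then for every $k$ there is a $q_t$ such that $(k,q)$ is possible.

### A. Proof of Theorem II.3(a)

Fix such a $q_{-t}$ and consider the states $\bigotimes_{q_t\in\mathcal Q_t}\rho^{w,q}$. If $w_k\ne w'_k$ for some $k$, then (P) and the absence of error give a factor in which the states for $w$ and $w'$ are orthogonal. We thus have $2^{f\ell}$ mutually orthogonal states in a space of dimension $2^{|\mathcal Q_t|\ell/R}$. Hence $|\mathcal Q_t|\ge Rf$. ∎

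### B. Proof of Theorem II.3(b)

The idea is that, at rate $2/n$, each answer is maximally entangled with the others. This lets us attach to each query a unitary that detects one chosen file. These unitaries distinguish $2^{f-1}$ queries.

**Step 1: Ranks.** Let $(k,q)$ be possible, and let $d_t=\dim\mathcal A_t$. The reduced state $\sigma_{q_{-t}}=\operatorname{Tr}_{\mathcal A_t}\rho^{w,q}$ does not depend on $q_t$. By (P) and server secrecy, it is a function of $w_j$ alone for every $j$. Since $f\ge2$, it does not depend on $w$.

As $w_k$ varies, the $2^\ell$ states $\rho^{w,q}$ have orthogonal supports inside $\mathcal A_t\otimes\operatorname{supp}\sigma_{q_{-t}}$. Each has rank at least $\operatorname{rank}\sigma_{q_{-t}}/d_t$. Comparing dimensions gives $2^\ell\le d_t^2$.

Rate $2/n$ means that $\prod_td_t^2=2^{n\ell}$. All these inequalities are therefore equalities, and

$$\operatorname{rank}\sigma_{q_{-t}}=d_t\operatorname{rank}\rho^{w,q}.\tag{8}$$

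**Step 2: A common subspace.** Purify $\rho_{\rm prev}$ and add ancillas to obtain a fixed vector $|\psi\rangle$ on which every server acts by a local unitary followed by a partial trace. For an operator $X$ on $\bigotimes_{t\in S}\mathcal A_t$, let $\pi^w_{q_S}(X)$ be its pullback through the unitaries of the servers in $S$. Define

$$\mathcal V^w(q_S)=\{\pi^w_{q_S}(X)|\psi\rangle\},$$

where $X$ ranges over all such operators.

By the Schmidt decomposition, the dimension of this space is $\prod_{t\in S}d_t$ times the rank of the reduced answer state on $S$. Clearly $\mathcal V^w(q_{-t})\subseteq\mathcal V^w(q)$, and (8) shows that the dimensions agree. Thus, for every possible $(k,q)$ and every $t$,

$$\mathcal V^w(q_{-t})=\mathcal V^w(q).\tag{9}$$

**Step 3: A unitary that detects one file.** By symmetry, it suffices to bound $|\mathcal Q_1|$. Fix $q_3,\dots,q_n$ of positive probability. Form a bipartite graph whose two sides are the values of $q_{-2}$ and of $q_{-1}$ that extend these queries with positive probability. Join $q_{-2}$ and $q_{-1}$ by an edge labelled $k$ if $(k,q)$ is possible. By (P), every vertex meets an edge of every label.

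For each $k$, fix two databases $w,w'$ that differ only in file $k$. For a vertex $u$, define

$$U_u^{(k)}:\mathcal V^w(u)\to\mathcal V^{w'}(u),\qquad\pi^w_u(X)|\psi\rangle\mapsto\pi_u^{w'}(X)|\psi\rangle.$$

On both sides, the inner products are $\operatorname{Tr}\sigma_uX^\dagger Y$. The map is therefore well defined and unitary.

Consider an edge $uv$ with queries $q$. By (9), $U_u^{(k)}$ and $U_v^{(k)}$ have the same domain and the same range. They coincide if and only if $\langle U_u^{(k)}\alpha,U_v^{(k)}\beta\rangle=\langle\alpha,\beta\rangle$ for all $\alpha,\beta$ in that domain. This condition says that

$$\operatorname{Tr}\rho^{w',q}X^\dagger Y=\operatorname{Tr}\rho^{w,q}X^\dagger Y$$

for all $X$ acting trivially on $\mathcal A_2$ and all $Y$ acting trivially on $\mathcal A_1$. These products span all operators on the answers, so the condition is equivalent to $\rho^{w,q}=\rho^{w',q}$.

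By server secrecy, this equality holds if the edge label is not $k$. By the absence of error, it fails if the label is $k$. Hence $U^{(k)}$ changes exactly across the edges labelled $k$.

**Step 4: Counting.** Start from a vertex $u_0$ of the form $q_{-2}$. For a set $J$ of labels, follow a walk that uses each label of $J$ once and no other label, and call its endpoint $u_J$. By Step 3, $U^{(k)}_{u_J}\ne U^{(k)}_{u_0}$ exactly when $k\in J$, so the endpoints are distinct. The $2^{f-1}$ sets of even size give endpoints on the same side as $u_0$, and these are distinguished by $q_1$. Thus $|\mathcal Q_1|\ge2^{f-1}$. ∎

### C. Proof of Corollary II.1

The lower bound is Theorem II.3(b). For the upper bound, we use the protocol of [1, Section IV]. For even $n$ and $\ell$, it has rate $2/n$ and no error whenever the queries are subsets of $[f]$ with symmetric difference $\{K\}$. Its downloaded state consists of Bell states labelled by $W_K$ and by uniformly random measurement outcomes, so it depends on no other file.

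As in [18], restrict $Q_1,\dots,Q_{n-1}$ to independent uniform subsets of even size, so that $Q_n$ has odd size. Any $n-1$ queries remain independent of $K$, and each takes $2^{f-1}$ values. ∎

## VII. Conclusion

For every fixed number of entangled servers, we have constructed one-round symmetric PIR with polylogarithmic classical communication that is private against all but one server. With a correctly prepared state, a variant also detects cheating by these servers. The method turns each Fourier term of the database into a phase and adds the resulting corrections modulo $2$. For even $n$, we have also shown that the exact upload cost of error-free, perfectly secret protocols at rate $2/n$ is $n(f-1)$ bits.

Three questions remain open. First, we have not shown that the exponent $n-1$ is necessary. Second, Theorem II.3(b) covers only rate exactly $2/n$, so we do not know whether a constant rate is compatible with polylogarithmic upload. Third, our protocol uses multipartite GHZ states, and we do not know whether the bipartite entanglement of [1] would suffice.
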